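# RADIUS AND ORDER OF CONVERGENCE OF COLUMN-ORIENTED SELF-PRECONDITIONED APPROXIMATE INVERSE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-preconditioned Minimal Residual iteration of Chow and Saad improves an approximate inverse $M$ of an $n\times n$ matrix $A$ in place, one column at a time. Its residuals $R_k=I-AM_k$ are known to satisfy $\|R_{k+1}\|_F\le\|R_k\|_F^2$, which gives convergence when $\|R_0\|_F<1$. We sharpen both the region and the order of convergence, in exact arithmetic and, apart from one corollary, without dropping. The iteration converges whenever $\|R_0\|_2<1/(7+\frac2\pi\ln n)$. For one inner step this radius is asymptotically optimal within a factor of two: for every $c>\pi$ and all large $n$, there is an example with $\|R_0\|_2\le c/\ln n$ in which $M$ becomes singular. With $m$ inner steps the radius is at least a constant times $\min\{1,m/\ln n\}$. Every convergent run has R-order greater than two. With $m<n$ inner GMRES steps the worst-case R-order is exactly $\tau^n$, where $\tau>1$ solves $\tau^n=1+\tau+\cdots+\tau^m$.

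**Key words.** approximate inverse, self-preconditioning, Minimal Residual iteration, GMRES, triangular truncation, R-order

**AMS subject classifications.** 65F08, 65F10, 15A60

## 1. Introduction.

An approximate inverse $M$ of a nonsingular matrix $A$ can be improved by taking a few iterative steps on each of the systems $Am_j=e_j$ that define its columns. Chow and Saad [4] proposed to precondition these systems with $M$ itself, and to overwrite each column as soon as it has been improved. For inner Minimal Residual (MR) or GMRES steps without dropping, they showed [4, Proposition 3.8] that the residual $R_k=I-AM_k$ after $k$ sweeps through the columns obeys

$$\|R_{k+1}\|_F\le\|R_k\|_F^2. \tag{1.1}$$

They concluded that the iteration is quadratically convergent if it converges at all.

Inequality (1.1) yields convergence only when $\|R_0\|_F<1$, and the largest ball in the spectral norm on which this holds has radius $n^{-1/2}$. Newton's iteration $M:=M(2I-AM)$, by comparison, converges whenever $\|R_0\|_2<1$. The column-oriented iteration is harder to analyze because both the preconditioner and the steplength change $n$ times per sweep, so that $R_{k+1}$ is not a polynomial in $R_k$.

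Recent work has mostly concerned iterations that update all of $M$ at once. Venkovic and Anzt [14] prove linear convergence of global MR iterations for symmetric positive definite matrices. Krstić, Petković, Rajković and Kostadinov [9] and Yang et al. [15] choose the coefficients of Newton-type iterations by minimizing a residual norm. In earlier work, Alefeld [1] gave convergence conditions for an implicit inversion process due to Evans. These results do not cover the column-oriented iteration, for which we know of no improvement on [4].

Two ideas from other sequential methods are relevant here. Oswald [12] and Oswald and Zhou [13] analyze SOR through the norm of the triangular part of a matrix, which can exceed the norm of the matrix by a factor of order $\ln n$. There the logarithm affects the rate of convergence, whereas here it decides whether there is convergence. Alefeld and Herzberger [2] show that using new values immediately raises the R-order of a simultaneous method for polynomial roots, and they bound that order from below through an algebraic equation.

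Our results for the iteration without dropping are as follows.

1. Convergence holds for $\|R_0\|_2<1/(7+\frac2\pi\ln n)$. With $m$ inner steps, it holds on a ball whose radius is a constant times $\min\{1,m/\ln n\}$. It also holds, for every $n$, when the matrix of absolute values of $R_0$ has spectral norm below $1/6$ (Proposition 3.2).

2. With one inner step the logarithm cannot be removed. The optimal radius lies between $(\pi/2-o(1))/\ln n$ and $(\pi+o(1))/\ln n$ (Proposition 4.1).

3. With $m<n$ inner GMRES steps, the worst R-order of a convergent run is exactly $\tau^n>m+1$, where $\tau^n=1+\tau+\cdots+\tau^m$ (Propositions 5.3 and 5.4). The case $m=1$ is the MR iteration.

We describe the algorithm and collect some tools in §2. Sufficient conditions for convergence are derived in §3, together with a bound that allows for dropping. The example of failure is constructed in §4, and the order of convergence is determined in §5.

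## 2. The column-oriented iteration.

Throughout, $A$ is real and nonsingular of order $n\ge2$, and arithmetic is exact. The iteration is that of [4, §2.4], with dropping, if any, applied when a column is stored.

**ALGORITHM 2.1.** (One outer iteration with $m$ inner steps)

1. *For $j=1,\dots,n$ do*
2. &emsp;*Set $B:=AM$ and $r:=e_j-Am_j$*
3. &emsp;*Take $m$ steps of MR or GMRES on $By=r$, starting from $y=0$*
4. &emsp;*Set $m_j:=m_j+My$, and optionally drop entries of $m_j$*
5. *End do*

An MR step replaces a residual $r$ by $r-\alpha Br$, where $\alpha=(r,Br)/(Br,Br)$; it is skipped if $Br=0$. GMRES minimizes $\|\psi(B)r\|_2$ over polynomials $\psi$ of degree at most $m$ with $\psi(0)=1$. The two methods coincide for $m=1$. There is no dropping except in §§3.1 and 3.3. Convergence means that $R_k\to0$, i.e., $M_k\to A^{-1}$.

### 2.1. Residual polynomials.

The following standard property lets us treat both inner methods together.

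**PROPOSITION 2.2.** *Let $\|I-B\|_2\le s<1$. The residual after $m$ steps of MR or GMRES can be written as $\prod_{l=1}^m(I-\alpha_lB)\,r$, where the complex numbers $\alpha_l$ satisfy*

$$|1-\alpha_l|\le\frac{s}{1-s},\qquad|\alpha_l|\le\frac1{1-s}. \tag{2.1}$$

*Proof.* For $y\ne0$, the complex $\alpha$ that minimizes $\|y-\alpha By\|_2$ is $w^HB^{-1}w/w^Hw$ with $w=By$. It satisfies (2.1), because $\|B^{-1}-I\|_2\le s/(1-s)$. Once the residual is zero we may set all remaining $\alpha_l$ to 1, so assume that it is nonzero before step $m$. The claim for MR is then immediate.

The GMRES polynomial is also optimal among complex polynomials, as is seen by taking real parts. Write it as $\prod_{l=1}^m(1-\alpha_lz)$. Each $\alpha_l$ minimizes $\|y-\alpha By\|_2$ for $y=\prod_{i\ne l}(I-\alpha_iB)r$. This vector is nonzero, since the residual after $m-1$ steps is nonzero. □

### 2.2. Triangular truncation.

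Let $\mathcal U(X)$ be the strictly upper triangular part of a complex $n\times n$ matrix $X$, and let $\mathcal L(X)=X-\mathcal U(X)$. We will use norms $\nu,\mu$ and a constant $K$ such that, for all $X,Y$ and all diagonal $D$,

$$\begin{gathered}\|X\|_2\le\mu(X)\le\nu(X),\qquad\nu(XY)\le\mu(X)\nu(Y),\qquad\nu(XD)\le\nu(X)\|D\|_2,\\ \nu(\mathcal L(X))\le K\nu(X),\qquad\nu(\mathcal U(X))\le K\nu(X).\end{gathered} \tag{2.2}$$

Three choices are listed below. Here $|X|$ is the matrix of absolute values, and $\|X\|_{(p)}$ is the $\ell^p$ norm of the singular values.

| | $\nu(X)$ | $\mu(X)$ | $K$ |
|---|---|---|---|
| (a) | $\Vert X\Vert_2$ | $\Vert X\Vert_2$ | $\frac32+\frac1\pi\ln n$ |
| (b) | $\Vert\,\lvert X\rvert\,\Vert_2$ | $\Vert\,\lvert X\rvert\,\Vert_2$ | $1$ |
| (c) | $\Vert X\Vert_{(p)}$, $2\le p<\infty$ | $\Vert X\Vert_2$ | $c_0p$ |

Only the values of $K$ in (a) and (c) need comment. Case (c) is Macaev's theorem: for $2\le p<\infty$, triangular truncation has norm at most $c_0p$ with respect to $\|\cdot\|_{(p)}$, where $c_0$ is an absolute constant [6, Chapter III].

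Case (a) is also known [3, 10], and we verify the explicit constant. For $0\le l<n$ put

$$\zeta_l=e^{\mathrm i\pi(2l+1)/n},\qquad b_l=\frac1n\sum_{d=0}^{n-1}\zeta_l^{-d},\qquad W_l=\operatorname{diag}(\zeta_l,\dots,\zeta_l^n).$$

The sum $\sum_lb_l\zeta_l^d$ equals $1$ for $0\le d<n$ and $-1$ for $-n<d<0$. Hence $\mathcal L(X)-\mathcal U(X)=\sum_lb_lW_lXW_l^{-1}$. We have $|b_l|=n^{-1}\csc(\pi(2l+1)/2n)$, and the first and last of these numbers are at most 1. Since the cosecant is convex,

$$\sum_l|b_l|\le2+\frac1\pi\int_{\pi/n}^{\pi-\pi/n}\csc x\,dx\le2+\frac2\pi\ln n.$$

Together with $\mathcal L(X)+\mathcal U(X)=X$, this gives (a).

## 3. Sufficient conditions for convergence.

### 3.1. One outer iteration.

Let $R$ and $R'$ be the residual matrices before and after an outer iteration. Let $\Delta$ be $A$ times the matrix of dropped entries, and let $P_j$ be the orthogonal projector onto the first $j$ coordinates. When column $i$ is treated, the current residual matrix is

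$$R^{(i)}=R'P_{i-1}+R(I-P_{i-1}). \tag{3.1}$$

Consequently, the matrix whose $i$-th column is $R^{(i)}Xe_i$ equals $R'\,\mathcal U(X)+R\,\mathcal L(X)$. This identity accounts for all $n$ preconditioners at once.

**PROPOSITION 3.1.** *Assume (2.2). Let $\mu(R)\le\rho$, $\rho'\ge0$ and $s=\rho+\rho'<1$, and set $\gamma=(K+1)s/(1-s)$. If $\gamma^m\nu(R)+\nu(\Delta)\le\rho'$, then*

$$\nu(R')\le\gamma^m\nu(R)+\nu(\Delta).$$

*Proof.* We prove the same bound for $\nu(R'P_j)$ by induction on $j$. The case $j=0$ is trivial. Suppose that the bound holds for $Y=R'P_{j-1}$, so that $\mu(Y)\le\rho'$. By (3.1), $\|R^{(i)}\|_2\le s$ for all $i\le j$.

Let $\alpha_{i1},\dots,\alpha_{im}$ be the numbers that Proposition 2.2 provides for column $i$, and put $D_l=\operatorname{diag}(\alpha_{1l},\dots,\alpha_{jl},1,\dots,1)$. Starting from $X_0=RP_j$, define

$$X_l=X_{l-1}(I-D_l)+\big[\,Y\,\mathcal U(X_{l-1})+R\,\mathcal L(X_{l-1})\,\big]D_l. \tag{3.2}$$

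The columns of $X_l$ beyond the $j$-th are zero, and for $i\le j$,

$$X_le_i=\big(I-\alpha_{il}(I-R^{(i)})\big)X_{l-1}e_i.$$

Therefore $R'P_j=X_m+\Delta P_j$. By (2.1) and (2.2),

$$\nu(X_l)\le\left(\frac s{1-s}+\frac{K(\rho'+\rho)}{1-s}\right)\nu(X_{l-1})=\gamma\,\nu(X_{l-1}).$$

Since $\nu(X_0)\le\nu(R)$ and $\nu(\Delta P_j)\le\nu(\Delta)$, the induction is complete. □

We will usually take $\rho'=\rho$ and write $C=2K+4$. If $C\rho<1$, then $s=2\rho<1/(K+2)$, and so

$$\gamma\le(K+2)s=C\rho. \tag{3.3}$$

### 3.2. Convergence without dropping.

**PROPOSITION 3.2.** *Let Algorithm 2.1 be run with $m\ge1$ inner MR or GMRES steps and no dropping. Choose a norm and a constant in any one of the following ways, where $c_1$ is an absolute constant:*

1. *$\|X\|=\|X\|_2$ and $C=7+\frac2\pi\ln n$;*
2. *$\|X\|=\|\,|X|\,\|_2$ and $C=6$;*
3. *$\|X\|=\|X\|_2$ and $C=c_1\left(1+\frac{\ln n}{m}\right)$.*

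*If $C\|R_0\|<1$, then every $M_k$ is nonsingular, the iteration converges, and*

$$C\|R_{k+1}\|\le\big(C\|R_k\|\big)^{m+1},\qquad k=0,1,\dots \tag{3.4}$$

*Proof.* It is enough to derive (3.4) from $C\|R_k\|<1$. In the first two cases, apply Proposition 3.1 and (3.3) with $\rho=\rho'=\|R_k\|$, using (a) or (b).

In the third case, use (c) with $p=2+(\ln n)/m$ and $\rho=\rho'=\|R_k\|_2$. Then $\nu(R_k)\le n^{1/p}\rho\le e^m\rho$. Take $c_1=4e(c_0+1)$, so that $e(2c_0p+4)\le C$. By (3.3), $\gamma\le(2c_0p+4)\rho$. Hence $\gamma^m\nu(R_k)\le(C\rho)^m\rho\le\rho$, and Proposition 3.1 gives (3.4). □

For $n=10^6$, the first case covers $\|R_0\|_2\le1/16$, whereas the ball covered by (1.1) has radius $1/1000$. The second case applies whenever $\|R_0\|_1\|R_0\|_\infty<1/36$, which is cheap to test for a sparse residual. The third shows that $\lceil\ln n\rceil$ inner steps give a radius independent of $n$.

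Chow and Saad also consider a parallel variant in which the preconditioner is frozen during each outer iteration. For that variant the bracket in (3.2) becomes $RX_{l-1}$. One may then take $\gamma=2\|R\|_2/(1-\|R\|_2)$, and convergence follows for $\|R_0\|_2<1/3$. We will see in §4 that no such constant exists when one inner step is used and the columns are overwritten immediately.

### 3.3. Numerical dropping.

Hackbusch, Khoromskij and Tyrtyshnikov [7] showed that Newton-type iterations tolerate sufficiently accurate truncation. A statement of this kind also holds for the column-oriented iteration. Let $\Delta_k$ be the matrix $\Delta$ of the outer iteration that starts from $M_k$.

**COROLLARY 3.3.** *Take the norm and constant of case 1 or 2 above. Suppose that $\|R_0\|\le1/(2C)$ and that $\|\Delta_k\|\le\delta\le1/(4C)$ for all $k$. Then every $M_k$ is nonsingular,*

$$\|R_{k+1}\|\le\max\{C^m\|R_k\|^{m+1}+\delta,\ 2\delta\},$$

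*and $\limsup_k\|R_k\|\le2\delta$.*

*Proof.* Assume that $\|R_k\|\le1/(2C)$, and let $\rho=\rho'=\max\{\|R_k\|,2\delta\}$. Then $\gamma\le C\rho\le1/2$, so Proposition 3.1 applies and gives

$$\|R_{k+1}\|\le(C\rho)^m\|R_k\|+\delta\le\tfrac12\|R_k\|+\delta\le\frac1{2C}.$$

All the assertions follow by induction. □

## 4. Loss of nonsingularity near the identity.

In this section $m=1$. A step on column $j$, with residual $r_j$ and steplength $\alpha_j$, can be written as

$$M:=M(I+\alpha_jr_je_j^T). \tag{4.1}$$

It makes $M$ singular if $1+\alpha_je_j^Tr_j=0$. A singular iterate stays singular, as was observed in [4, §3.3]. We show that this can happen for a matrix very close to the identity. The starting point is one of those recommended in [4], namely the multiple of $I$ with the smallest residual in the Frobenius norm.

**PROPOSITION 4.1.** *Let $c>\pi$. For every sufficiently large $n$ there is a real $n\times n$ matrix $A$ with $\|I-A\|_2\le c/\ln n$ and the following properties. The optimally scaled identity guess is $M_0=I$. From this guess, the iteration with one inner step and no dropping produces a singular $M_1$. In particular, $\|R_k\|_2\ge1$ for all $k\ge1$.*

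The construction chains together copies of the matrix with entries $1/(k-i)$, the classical example of a bounded matrix with a large triangular part. We first prescribe the steplengths, and choose one column of $A$ so that its step makes $M$ singular. A fixed point argument then makes the prescribed steplengths agree with those of the algorithm.

*Proof.* Fix $\theta$ with $1<\theta<c/\pi$, and set

$$q=\lceil\sqrt{\ln n}\,\rceil,\quad N=\lfloor n/(4q)\rfloor,\quad\epsilon=\theta/\ln N,\quad\eta=\epsilon^{3/4},\quad J=(q+1)N+1.$$

As $n\to\infty$, we have $\ln N\sim\ln n$, $J+1\le n/2$, and

$$q\eta\to0,\qquad\frac{q\ln q}{\ln N}\to0,\qquad\epsilon^2\theta^q\to\infty. \tag{4.2}$$

Implied constants below depend only on $\theta$. We build a matrix of order $J+1$ and enlarge it at the end.

*Step 1: the basic matrix.* Let $E$ be the strictly lower triangular $N\times N$ matrix with entries $E_{ik}=1/(i-k)$ for $i>k$, and let $H=E^T-E$. Row and column sums give $\|E\|_2\le1+\ln N$, while Hilbert's inequality [8] states that $\|H\|_2\le\pi$.

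Let $f_0,\dots,f_q$ be the unit vectors of $\mathbb R^{q+1}$, and define $Z$ by $Zf_l=f_{l+1}$ for $l<q$ and $Zf_q=0$. Let $u=N^{-1/2}(1,\dots,1)^T\in\mathbb R^N$. Identify the first $J-1$ coordinates with $\mathbb R^N\otimes\mathbb R^{q+1}$, ordering the index pairs $(i,l)$ by $i$ first. We call $l$ the level. Define

$$G=\epsilon\,H\otimes Z+\epsilon\,(e_J+e_{J+1})(u\otimes f_q)^T.$$

The two terms occupy disjoint rows and disjoint columns, so $\|G\|_2\le\pi\epsilon$. The diagonal and the last two columns of $G$ are zero. Its strictly upper triangular part is $U=\epsilon E^T\otimes Z$, and we put $L=G-U$ and $g_j=Ge_j$.

*Step 2: prescribed steplengths.* For $\alpha$ in the cube $Q=[1-\eta,1+\eta]^{J-1}$, let $D=\operatorname{diag}(\alpha_1,\dots,\alpha_{J-1},1,1)$ and

$$T_j=(I+\alpha_1g_1e_1^T)\cdots(I+\alpha_jg_je_j^T),\qquad T_0=I,\qquad T=T_{J-1}.$$

We will take $A=I-G-re_J^T$ for a vector $r$ still to be chosen. By (4.1), $T_j$ is then the result of $j$ steps from $M_0=I$ with steplengths $\alpha_1,\dots,\alpha_j$.

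Since $T_{j-1}-I=(T-I)P_{j-1}$, we have

$$T_{j-1}g_j=g_j+(T-I)Ue_j. \tag{4.3}$$

Also $(T-I)e_j=\alpha_jT_{j-1}g_j$, so that $T-I=GD+(T-I)UD$. It follows that $T=(I+LD)(I-UD)^{-1}$, and

$$T=I+GD(I-UD)^{-1},\qquad T^{-1}=I-GD(I+LD)^{-1}. \tag{4.4}$$

*Step 3: the choice of $r$.* Put

$$z=u\otimes f_0+e_{J+1},\qquad v=T^{-1}z,\qquad w=(I-G)z=z-\epsilon Hu\otimes f_1.$$

By (4.4), $v=z-GDy$ with $y=(I+LD)^{-1}z$. Let $y_l$ and $D_l$ be the restrictions of $y$ and $D$ to level $l$. Then

$$y_0=u,\qquad y_l=\epsilon ED_{l-1}y_{l-1}\quad(1\le l\le q).$$

The last two entries of $v$ are $v_J=-\Gamma$ and $v_{J+1}=1-\Gamma$, where $\Gamma=\epsilon\,u^TD_qy_q$.

The number $Nu^TE^qu$ is the sum of $\prod_l(i_l-i_{l-1})^{-1}$ over all sequences $1\le i_0<\dots<i_q\le N$. Keeping only those with $i_0\le\lceil N/2\rceil$ and all increments at most $N/(2q)$, we find $u^TE^qu\ge\frac12\big(\ln\frac N{2q}\big)^q$. All the factors in $\Gamma$ are entrywise nonnegative, so (4.2) gives, for large $n$,

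$$\Gamma\ge(1-\eta)^{q+1}\epsilon^{q+1}u^TE^qu\ge\tfrac13\epsilon\theta^q.$$

In particular, $\epsilon\Gamma\to\infty$ uniformly on $Q$. In the other direction,

$$\|y_l\|_2\le\big[(1+\eta)\epsilon(1+\ln N)\big]^l\le2\theta^l.$$

The last two entries of $y$ do not contribute to $GDy$, and hence $\|v\|_2=O(\epsilon\theta^q)=O(\Gamma)$.

On levels 0 and 1, the vector $v$ equals $u$ and $-\epsilon HD_0u$. Therefore $(v,w)=-\Gamma+O(1)$. We may now define

$$r=\sigma v,\qquad\sigma=-\frac{(w,w)}{v_J\,(v,w)},\qquad A=I-G-re_J^T. \tag{4.5}$$

The matrix $A$ depends continuously on $\alpha\in Q$. Since $\|r\|_2=O(1/\Gamma)=o(\epsilon)$, we have, uniformly on $Q$,

$$\|I-A\|_2\le(\pi+o(1))\,\epsilon. \tag{4.6}$$

*Step 4: the actual steplengths.* We claim that

$$\|AT_{j-1}g_j-g_j\|_2=O(\epsilon)\,\|g_j\|_2,\qquad1\le j<J. \tag{4.7}$$

If $j$ is on level $q$, then $g_j\ne0$ and $Ue_j=0$, so the claim follows from (4.3) and (4.6).

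On the other levels $\|g_j\|_2\ge\epsilon$. Each column of $(E^T)^k$ consists of zeros and an initial segment of the Taylor coefficients of $(-\ln(1-\zeta))^k$. These coefficients are nonnegative, and

$$(1-\zeta)^{-1/4}=\sum_{k\ge0}\frac{(-\ln(1-\zeta))^k}{4^kk!}.$$

The $h$-th Taylor coefficient on the left is $O(h^{-3/4})$, which is square summable. Thus each column of $(E^T)^k$ has norm $O(4^kk!)$. Using $Z^{q+1}=0$, $0\le D\le2I$, and $8\epsilon q\le1/2$ for large $n$, we get

$$\|(I-UD)^{-1}Ue_j\|_2=O\Big(\sum_{k=1}^q(8\epsilon)^kk!\Big)=O(\epsilon).$$

By (4.3) and (4.4), $\|T_{j-1}g_j-g_j\|_2=O(\epsilon^2)$. Together with (4.6), this proves (4.7).

It follows that the functions

$$\Phi_j(\alpha)=\frac{(g_j,AT_{j-1}g_j)}{\|AT_{j-1}g_j\|_2^2},\qquad1\le j<J,$$

are continuous on $Q$ and equal $1+O(\epsilon)$. For large $n$, $\Phi$ therefore maps $Q$ into itself, and Brouwer's theorem provides a fixed point $\alpha$. Fix this $\alpha$ and the corresponding $A$. By induction on $j$, the first $J-1$ steplengths computed by the MR algorithm are $\alpha_1,\dots,\alpha_{J-1}$.

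*Step 5: the singular step.* The algorithm reaches column $J$ with $M=T$ and with residual $r$ in that column. Since $e_J^Tz=0$, we have $ATr=\sigma Az=\sigma w\ne0$. The steplength is thus $\alpha_J=(v,w)/(w,w)$, and (4.5) gives

$$1+\alpha_Je_J^Tr=1+\sigma v_J\frac{(v,w)}{(w,w)}=0.$$

By (4.1), this iterate and all later ones are singular.

*Step 6: order and scaling.* Write $R=I-A$, and replace $A$ by the $n\times n$ matrix $\operatorname{diag}(A,(1-\beta)I)$. The first $J$ steps are unaffected. The optimal multiple of the identity is $\operatorname{tr}(A)/\|A\|_F^2$, and for the enlarged matrix it equals 1 when

$$(n-J-1)(\beta-\beta^2)=\|R\|_F^2-\operatorname{tr}R.$$

The right-hand side is $O(n\epsilon^2)$, since $\operatorname{tr}R=e_J^Tr$. Hence there is a real solution $\beta=O(\epsilon^2)$. The bound (4.6) is preserved, and it is less than $c/\ln n$ for large $n$. □

**COROLLARY 4.2.** *Consider one inner step and no dropping. Let $\varrho_n$ be the supremum of the $\rho$ for which $\|R_0\|_2<\rho$ implies convergence in dimension $n$. Let $\varrho_n^{(1)}$ be the supremum of those for which it implies that $M_1$ is nonsingular. Then*

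$$\frac{\pi/2-o(1)}{\ln n}\le\varrho_n\le\varrho_n^{(1)}=\frac{\pi+o(1)}{\ln n}.$$

*Proof.* In view of Propositions 3.2 and 4.1, only the lower bound on $\varrho_n^{(1)}$ remains. Fix $0<\theta<1$, and use Proposition 3.1 with (a), $\rho=\pi\theta/\ln n$ and $\rho'=\rho/(1-\theta)$. As $n\to\infty$,

$$\gamma\to\frac{\theta(2-\theta)}{1-\theta}<\frac1{1-\theta}.$$

For large $n$, the condition $\|R_0\|_2\le\rho$ therefore implies $\|R_1\|_2\le\rho'<1$. □

## 5. Order of convergence.

The improvements in this section have a common source. Column $j$ of $R$ contributes to $Rr_j$ only a multiple of $r_j$, and the choice of steplength can remove this contribution. The reduction of a column is thus governed by the *other* columns, all of which have been updated more recently.

### 5.1. The Frobenius norm.

**PROPOSITION 5.1.** *With any number of inner MR or GMRES steps and no dropping, if $0<F=\|R_k\|_F<1$, then*

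$$\|R_{k+1}\|_F^2\le1-(1-F^2)e^{F^2}=\sum_{i\ge2}\frac{i-1}{i!}F^{2i}<F^4.$$

*Proof.* Let $R$ be the current residual matrix, with $\|R\|_F<1$, and let $r=Re_j$ be the column to be treated. Put $\epsilon=\|r\|_2$, $d=e_j^Tr$ and $S=R-re_j^T$. The steplength $1/(1-d)$ would produce the residual $Sr/(1-d)$, and the inner method does at least as well. Since $Se_j=0$,

$$\|r^{new}\|_2^2\le\|S\|_F^2\,\frac{\epsilon^2-d^2}{(1-d)^2}\le\|S\|_F^2\,\frac{\epsilon^2}{1-\epsilon^2}.$$

The second inequality follows from $(\epsilon^2-d)^2\ge0$. Adding $\|S\|_F^2=\|R\|_F^2-\epsilon^2$, we obtain

$$1-\|R^{new}\|_F^2\ge\frac{1-\|R\|_F^2}{1-\epsilon^2}\ge(1-\|R\|_F^2)\,e^{\epsilon^2}.$$

Over one outer iteration the numbers $\epsilon^2$ add up to $F^2$, which proves the bound. The coefficients of the series are positive and sum to 1, which gives the strict inequality. □

For small residuals this replaces the constant 1 in (1.1) by about $1/\sqrt2$. To gain in the exponent we must follow the columns over several outer iterations.

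### 5.2. Superquadratic convergence.

From now on the inner method is GMRES with $1\le m\le n-1$ steps. Number the column updates $t=0,1,\dots$, so that update $t$ treats column $j(t)=1+(t\bmod n)$. Write the residual of that column before the update as $\epsilon_tu_t$, with $\epsilon_t\ge0$ and $\|u_t\|_2=1$. The update replaces it by $\epsilon_{t+n}u_{t+n}$. The residual matrix $R$ at time $t$ is given by

$$Re_{j(t+i)}=\epsilon_{t+i}u_{t+i},\qquad0\le i<n.$$

We use exterior products with their usual inner product, and set

$$\Omega_k=u_t\wedge Ru_t\wedge\dots\wedge R^ku_t=u_t\wedge(\Lambda^kR)\,\Omega_{k-1}.$$

Expand $\Omega_{k-1}$ in the coordinate basis. The terms that contain $e_{j(t)}$ contribute nothing, because $u_t\wedge u_t=0$. Hence

$$\Omega_k=\sum_{1\le i_1<\dots<i_k<n}\epsilon_{t+i_1}\cdots\epsilon_{t+i_k}\,\big\langle\Omega_{k-1},\,e_{j(t+i_1)}\wedge\dots\wedge e_{j(t+i_k)}\big\rangle\;u_t\wedge u_{t+i_1}\wedge\dots\wedge u_{t+i_k}. \tag{5.1}$$

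The next estimate is a form of the familiar link between GMRES residuals and determinants; compare Moret [11].

**PROPOSITION 5.2.** *Suppose that $\|R\|_2\le1/3$ at time $t$. If $\Omega_m=0$, then $\epsilon_{t+n}=0$. Otherwise,*

$$2^{-m}h\,\epsilon_t\le\epsilon_{t+n}\le2^mh\,\epsilon_t,\qquad h=\|\Omega_m\|/\|\Omega_{m-1}\|.$$

*Proof.* If $\Omega_m=0$, the minimal polynomial of $u_t$ with respect to $R$ has degree at most $m$ and does not vanish at 1. GMRES then gives a zero residual.

Otherwise, $h$ is the minimum of $\|\chi(R)u_t\|_2$ over monic polynomials $\chi$ of degree $m$, real or complex. Each root $\xi$ of the minimizer minimizes $\|(R-\xi I)y\|_2$ for some $y\ne0$. It is therefore a Rayleigh quotient of $R$, and $|\xi|\le1/3$. Thus $|\chi(1)|\ge2^{-m}$, and comparing GMRES with $\chi(R)/\chi(1)$ gives the upper bound.

By Proposition 2.2, the GMRES polynomial, written in terms of $R$, has degree $m$ and leading coefficient $\prod_l\alpha_l$, with $|\alpha_l|\ge1/2$. This gives the lower bound. □

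Let $\tau\in(1,2)$ be the unique positive root of $\tau^n=1+\tau+\cdots+\tau^m$, and put $\omega=\tau^n$. Clearly $\omega>m+1$.

**PROPOSITION 5.3.** *If the iteration with $m<n$ inner GMRES steps and no dropping converges, then there is an $\eta\in(0,1)$ such that $\|R_k\|_F\le\eta^{\omega^k}$ for all large $k$.*

*Proof.* When $\|R\|_2\le1/3$, Proposition 5.2 and (5.1) give

$$\epsilon_{t+n}\le2^m\epsilon_t\sum_{1\le i_1<\dots<i_m<n}\epsilon_{t+i_1}\cdots\epsilon_{t+i_m}. \tag{5.2}$$

Let $\kappa=1/(3n)$. Since $\epsilon_s\to0$, we can choose $t$, and then $\eta<1$, so that $\epsilon_s\le\kappa\eta^{\tau^s}$ for $t\le s<t+n$. These inequalities imply $\|R\|_2\le1/3$, and hence

$$\epsilon_{t+n}\le(2n)^m\kappa^{m+1}\eta^{\tau^t(1+\tau+\dots+\tau^m)}\le\kappa\eta^{\tau^{t+n}}.$$

By induction they hold for all $s\ge t$. The columns of $R_k$ have norms $\epsilon_{kn},\dots,\epsilon_{kn+n-1}$, and the result follows. □

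Further inner steps of either method can only reduce the new residual. The case $m=1$ of (5.2), and with it an R-order greater than two, therefore holds for every variant of Algorithm 2.1 without dropping. For $m=1$ the order is $(3+\sqrt5)/2$ when $n=2$, and it behaves like $2+(\ln2)/n$ for large $n$. The gain is small for large matrices, but we show next that it is exact.

### 5.3. Sharpness of the order.

**PROPOSITION 5.4.** *For every nonsingular $A$ and every $m<n$, there is an $M_0$ from which the iteration with $m$ inner GMRES steps and no dropping converges and satisfies $\|R_k\|_F\ge\eta^{\omega^k}$ for all $k$, with some $\eta\in(0,1)$.*

The difficulty is to keep the leading term of (5.1) from degenerating. We confine the residuals to a subspace of dimension $m+1$. Each new direction is then nearly normal to $m$ consecutive old ones. This is the operation that takes a projective polygon to its dual, and performing it twice returns the original polygon. The reference sequence below is a regular self-dual polygon; see Fuchs and Tabachnikov [5] for the planar case.

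*Proof. Step 1: reference directions.* Let $\ell=2n-m+1$. For $0\le l\le m$, put

$$\phi_l=\frac{2\pi}{\ell}\Big(l-\frac m2\Big),\qquad\zeta_l=e^{\mathrm i\phi_l},\qquad\beta_l=\beta\prod_{i\ne l}\Big|\sin\frac{\pi(l-i)}\ell\Big|^{-1},$$

where $\beta>0$ is chosen so that $\sum_l\beta_l=1$. The unit vectors $w_t=(\sqrt{\beta_l}\,\zeta_l^t)_{l=0}^m$ lie in the real Euclidean space $V=\{z\in\mathbb C^{m+1}:z_{m-l}=\bar z_l\}$, which has dimension $m+1$. They satisfy $w_{t+\ell}=\pm w_t$. Any $m+1$ consecutive ones are independent, by Vandermonde's determinant.

We claim that

$$w_{t+n}\perp w_t,\dots,w_{t+m-1}. \tag{5.3}$$

For $0\le k<m$, the divided difference $\sum_l\zeta_l^k/\prod_{i\ne l}(\zeta_l-\zeta_i)$ vanishes. Up to nonzero factors independent of $l$, the denominator equals $(-1)^le^{\mathrm i(m-1)\phi_l/2}/\beta_l$, and $(-1)^l$ equals $e^{\mathrm i\ell\phi_l/2}$. Hence $\sum_l\beta_l\zeta_l^{\,n-m+1+k}=0$, which is (5.3).

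Embed $V$ isometrically in $\mathbb R^n$ in such a way that all the numbers

$$\big\langle w_t\wedge\dots\wedge w_{t+k-1},\ e_{j(t+1)}\wedge\dots\wedge e_{j(t+k)}\big\rangle,\qquad t\ge0,\quad1\le k\le m, \tag{5.4}$$

are nonzero. By periodicity these are finitely many conditions, and each holds for almost every embedding.

By continuity there are $b,d^*\in(0,1)$ with the following property. If each $w_s$ is replaced by a unit vector within $d^*$ of $\pm w_s$, then the absolute values of (5.4) remain at least $b$. So do the norms of all exterior products of at most $m+1$ consecutive vectors. Put $c=\ln(2^{m+3}/b^2)$.

*Step 2: the induction hypothesis.* For a large parameter $\lambda$, define $R_0$ by

$$u_s=w_s,\qquad\epsilon_s=e^{-\lambda\tau^s},\qquad0\le s<n,$$

and let $M_0=A^{-1}(I-R_0)$. All later residual columns lie in $V$. Write $a_s=-\ln\epsilon_s$ and $d_s=\min_\pm\|u_s\pm w_s\|_2$. We prove that, for all $s$,

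$$|a_s-\lambda\tau^s|\le c(\tau^s-1),\qquad d_s\le d^*. \tag{5.5}$$

This holds for $s<n$. Assume that it holds for $s<t+n$. The estimates derived below then apply at time $t$ and at all earlier times. Implied constants are independent of $t$ and $\lambda$, and the required size of $\lambda$ is independent of $t$.

Put $\delta_s=\exp(-\frac12\lambda(\tau-1)\tau^s)$. Then $\sum_s\delta_s\to0$ as $\lambda\to\infty$. For large $\lambda$, (5.5) gives

$$\epsilon_t\le\delta_t,\qquad\epsilon_{s+1}\le\delta_t\,\epsilon_s\quad(t\le s\le t+n-2).$$

In particular, $\|R\|_2\le n\delta_t\le1/3$.

*Step 3: norms.* In (5.1), every product $\epsilon_{t+i_1}\cdots\epsilon_{t+i_k}$ other than $\epsilon_{t+1}\cdots\epsilon_{t+k}$ is at most $\delta_t$ times the latter. Induction on $k$, using the lower bound $b$ for (5.4), gives scalars $\gamma_k$ with $\gamma_0=1$ such that, for $1\le k\le m$,

$$\Omega_k=\gamma_k\big(u_t\wedge\dots\wedge u_{t+k}+O(\delta_t)\big),\qquad\frac b2\le\frac{|\gamma_k|}{|\gamma_{k-1}|\,\epsilon_{t+1}\cdots\epsilon_{t+k}}\le2. \tag{5.6}$$

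It follows that $b/2\le\|\Omega_k\|/|\gamma_k|\le2$. Proposition 5.2 now yields

$$|a_{t+n}-(a_t+\dots+a_{t+m})|\le c.$$

By the definition of $\tau$,

$$|a_{t+n}-\lambda\tau^{t+n}|\le c+c(\tau^{t+n}-m-1)\le c(\tau^{t+n}-1).$$

This is the first half of (5.5) for $s=t+n$.

*Step 4: directions.* Let $\mathcal K=\operatorname{span}\{u_t,\dots,R^{m-1}u_t\}$. For $0\le i<m$, the distance from $u_{t+i}$ to $\mathcal K$ is $\|u_{t+i}\wedge\Omega_{m-1}\|/\|\Omega_{m-1}\|$, which is $O(\delta_t)$ by (5.6). The GMRES residual is orthogonal to $(I-R)\mathcal K$, and $\|R\|_2=O(\delta_t)$. Therefore

$$(u_{t+n},u_{t+i})=O(\delta_t),\qquad0\le i<m. \tag{5.7}$$

We use the following elementary fact. Suppose that $m$ unit vectors in $V$ have an exterior product of norm at least $b$. Then a unit vector in $V$ whose inner products with them are $O(\delta)$ lies within $O(\delta)$ of one of their two unit normals in $V$.

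For $t<n$, this fact with (5.3) and (5.7) gives $d_{t+n}=O(\delta_0+\max_{s<t+n}d_s)$. This bound is used only $n$ times, so $d_s=O(\delta_0)$ for the indices $s<2n$.

For $t\ge n$, apply (5.7) also at the earlier times $t-n+i$, $0\le i<m$. This gives $(u_{t+i},u_{t-n+m-1})=O(\delta_{t-n})$. Thus both $u_{t+n}$ and $u_{t-n+m-1}=u_{t+n-\ell}$ are within $O(\delta_{t-n})$ of a unit normal to $u_t,\dots,u_{t+m-1}$. Since $w_{t+n}=\pm w_{t+n-\ell}$,

$$d_{t+n}\le d_{t+n-\ell}+O(\delta_{t-n}).$$

Iterating this inequality, we obtain $d_{t+n}=O(\sum_s\delta_s)$ in all cases. For large $\lambda$ this is at most $d^*$, and (5.5) is proved.

Finally, (5.5) gives $(\lambda-c)\tau^s\le a_s\le(\lambda+c)\tau^s$. With $\lambda>c$, the iteration converges, and $\|R_k\|_F\ge\epsilon_{kn}\ge e^{-(\lambda+c)\omega^k}$. □

## 6. Conclusion.

Overwriting each column immediately has two opposite effects on the self-preconditioned MR iteration with one inner step and no dropping. It raises the R-order above two, by an amount that we have determined exactly. It also restricts the radius of convergence in the spectral norm to order $1/\ln n$. This radius is much larger than the $n^{-1/2}$ that follows from (1.1). A radius independent of $n$ is obtained by taking about $\ln n$ inner steps, or by freezing the preconditioner during each sweep.

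Several questions remain. We have not closed the gap between $\pi/2$ and $\pi$ in the bounds on $\varrho_n\ln n$, and we have not shown that the radius $m/\ln n$ is optimal for $m>1$. The matrices of §4 are very large and specially tuned, so they limit what can be guaranteed without showing that failure is likely in practice. Their initial residuals are nonsymmetric, and they do not settle whether the iteration always converges from a scaled transpose.
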